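\documentclass[letterpaper,10pt]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\let\labelindent\relax
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\eod}{\ensuremath{\hfill\Box}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\br}{\bm{r}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bn}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}

\title{\LARGE \bf A Short Convergence Proof of the Distributed Augmented
Lagrangian Method for Link-Based Resource Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
The distributed augmented Lagrangian method of Ananduta, Nedi\'c, and
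Ocampo-Martinez is revisited. We give a short proof that its primal and dual
iterates converge almost surely when agents and links are active at random.
After a linear change of the multiplier, every block of the new iterate is a
convex combination of its old value and the outcome of one
predictor-corrector proximal step. Damping, idle agents, and link failures
can therefore be handled together, by the convexity of the squared norm. The
argument also yields the ergodic rate and doubles the range of admissible
step sizes.
\end{abstract}

\section{Introduction}
We study a convex program that is distributed over a network of agents. Each
agent has a private decision and, for every incident link, a shared decision.
The two shared decisions on a link must add up to zero. Problems of this kind
arise in economic dispatch and in other flow networks, where what one agent
exports over a link is what its neighbor imports.

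Ananduta, Nedi\'c, and Ocampo-Martinez \cite{ano} proposed an augmented
Lagrangian method for this problem that tolerates idle agents and failing
links. Their main theorem states that, for step sizes in $(0,\frac14)$, the
iterates converge with probability 1 to a saddle point. Their proof adapts
the analysis of the accelerated distributed augmented Lagrangian (ADAL)
method \cite{cdz,lcz}. Three lemmas carry the damped update through a long
chain of estimates, which ends in a Lyapunov inequality for the synchronous
method. A fourth lemma transfers that inequality to the random setting.

In this note, we prove the theorem without analyzing the damped iteration.
We show that, in suitable coordinates, the method computes one
\emph{undamped} proximal step and then moves each block of variables a random
fraction of the way toward the result. One monotonicity inequality shows that
the undamped step does not increase the distance to a saddle point. One
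convexity inequality then accounts for the fractions, whether they come from
damping, from an idle agent, or from a failed link. The proof covers all step
sizes in $(0,\frac12)$, and it relies only on three textbook facts.

Several ingredients come from earlier work. The undamped step is a version of
the predictor-corrector proximal multiplier method of Chen and Teboulle
\cite{ct} and of the TriPD method of Latafat, Freris, and Patrinos
\cite{lfp}, who also discuss randomized and relaxed variants.
Lemma~\ref{le:step} is the distance estimate familiar from those methods, and
we prove it in full. The shifted multiplier and its recursion are due to
\cite{cdz} (see also \cite[Lemma~1]{lcz}) and are used in \cite{ano}. The
Lyapunov function at which we arrive is twice that of \cite{ano}, plus a term
for the private decisions. Weighting blocks by inverse probabilities is
standard \cite{ibch,wo,cp}, and the final step, with a countable dense set of
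solutions, follows \cite[Proposition~2.3]{cp}. What is new, as far as we
know, is the identification of the method of \cite{ano} as a blockwise
relaxation of the predictor-corrector step (Lemma~\ref{le:form}), together
with the short proof that it permits.

\section{Problem formulation}
\subsection{Preliminaries}
\paragraph*{Notations}
The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$.
For a diagonal matrix $A$, we write $\|x\|_A^2=\ip{x}{Ax}$. The vector
obtained by stacking $x_i$, $i\in\mathcal N$, is $[x_i]_{i\in\mathcal N}$.

We use the following facts, in which $g:\mathbb R^d\to\mathbb R$ is convex
and differentiable.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The gradient $\nabla g$ is monotone and continuous. A point $a$ of a
convex set $K$ minimizes $g$ over $K$ if and only if
$\ip{\nabla g(a)}{a'-a}\ge0$ for all $a'\in K$ \cite[Sections 24--27]{rock}.
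\item If $K$ is polyhedral and $a$ minimizes $g$ over $\{a'\in K: Ba'=0\}$,
where $B$ is a matrix, then there is a $\mu$ such that $a$ minimizes
$g(a')+\ip{\mu}{Ba'}$ over $a'\in K$ \cite[Proposition 5.2.1]{bert}.
\item A non-negative supermartingale has a finite limit with probability 1
\cite[Theorem 4.2.12]{durrett}.
\end{enumerate}

\subsection{Multi-agent optimization}
Let $(\mathcal N,\mathcal E)$ be a finite undirected graph, and let
$\mathcal N_i$ be the set of neighbors of agent $i$. This agent has a private
decision $\bu_i\in\mathbb R^{n_i^{\mathrm p}}$ and shared decisions
$\bv_i=[\bv_i^j]_{j\in\mathcal N_i}$, with
$\bv_i^j\in\mathbb R^{n_{\mathrm s}}$. Put $\bu=[\bu_i]_{i\in\mathcal N}$,
$\bv=[\bv_i]_{i\in\mathcal N}$, and $\bw=(\bu,\bv)$. Likewise,
$\bw'=(\bu',\bv')$, $\hat\bw=(\hat\bu,\hat\bv)$, and so on. Define the
symmetric matrix $S$ by
\[
(S\bv)_i^j=\bv_i^j+\bv_j^i .
\]
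The problem is
\begin{equation}
\begin{aligned}
&\underset{\bw\in\mathcal C}{\text{minimize}}\quad
f(\bw)=\sum_{i\in\mathcal N}
\bigl(f_i^{\mathrm p}(\bu_i)+f_i^{\mathrm s}(\bv_i)\bigr)\\
&\text{subject to}\quad S\bv=0,
\end{aligned}
\label{eq:opt}
\end{equation}
where $\mathcal C=\{\bw:(\bu_i,\bv_i)\in\mathcal C_i\text{ for all }i\}$. The
hypotheses are those of \cite{ano}.

\begin{assumption}\label{as:cost}
All $f_i^{\mathrm p}$ and $f_i^{\mathrm s}$ are convex and differentiable on
the whole space. There are constants $m_i>0$ such that
$\ip{\nabla f_i^{\mathrm p}(a)-\nabla f_i^{\mathrm p}(a')}{a-a'}
\ge m_i\|a-a'\|^2$ for all $a,a'$. \eod
\end{assumption}
\begin{assumption}\label{as:sets}
Every $\mathcal C_i$ is a compact polyhedron, and Problem \eqref{eq:opt} has
a feasible point. \eod
\end{assumption}

With multipliers $\bl_i^j$ stacked in the same way as $\bv$, the augmented
Lagrangian is
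\[
L(\bw,\bl)=f(\bw)+\ip{\bl}{S\bv}+\|S\bv\|^2 .
\]
A pair $(\bw^\star,\bl^\star)$ with $\bw^\star\in\mathcal C$ is a saddle
point if
$L(\bw^\star,\bl)\le L(\bw^\star,\bl^\star)\le L(\bw,\bl^\star)$
for all $\bl$ and all $\bw\in\mathcal C$. The first inequality says that
$S\bv^\star=0$, and then the penalty has zero gradient at $\bv^\star$. By
(F1), the saddle points are therefore the pairs with
$\bw^\star\in\mathcal C$, $S\bv^\star=0$, and
\begin{equation}
\ip{\nabla f(\bw^\star)}{\bw'-\bw^\star}
+\ip{\bl^\star}{S(\bv'-\bv^\star)}\ge0
\label{eq:kkt}
\end{equation}
for all $\bw'\in\mathcal C$. We denote their set by $\mathcal X^\star$.
Problem \eqref{eq:opt} has a solution by compactness, so
$\mathcal X^\star\ne\emptyset$ by (F2) and (F1).

\subsection{Random communication and asynchronicity}
At iteration $k\ge0$, a random set of agents and a random set of links are
active. A link is \emph{usable} if it is active and so are both of its
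endpoints. Let $\sigma_i(k)\in\{0,1\}$ indicate that agent $i$ is active, and
let $\chi_{ij}(k)\in\{0,1\}$ indicate that link $\{i,j\}$ is usable. Let
$\mathbb E_k$ be the conditional expectation given the activations at
iterations $0,\dots,k-1$.

\begin{assumption}\label{as:rand}
There are constants $\gamma_i>0$ and $\alpha_{ij}>0$ such that
$\mathbb E_k\,\sigma_i(k)=\gamma_i$ and
$\mathbb E_k\,\chi_{ij}(k)=\alpha_{ij}$, for all $k\ge0$, $i\in\mathcal N$,
and $\{i,j\}\in\mathcal E$. \eod
\end{assumption}

\begin{remark}
This includes the model of \cite{ano}. There, the activations are independent
and identically distributed in time, link $\{i,j\}$ is active with
probability $\beta_{ij}>0$, and $\alpha_{ij}=\beta_{ij}\gamma_i\gamma_j$. The
product formula, used in \cite[Lemma~4]{ano}, presumes that a link and its
endpoints are activated independently. We need only $\alpha_{ij}>0$. This
cannot be dropped, since the shared decisions on a link that is never usable
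never change. \eod
\end{remark}

\section{Distributed method}
\subsection{Algorithm description}
Each link has a step size $\eta_{ij}=\eta_{ji}\in(0,1)$. The following method
is \cite[Algorithm~2]{ano}. When all agents and links are always active, it
reduces to \cite[Algorithm~1]{ano}.

\begin{alg}\label{alg}
Distributed augmented Lagrangian method
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:} Fix any $\bu(0)$, $\bv(0)$, and $\bl(0)$.
Agent $i$ stores the copies $\bz_i^j(0)=\bv_j^i(0)$ and
$\bxi_i^j(0)=\bl_j^i(0)$, $j\in\mathcal N_i$.

\noindent\textbf{Iteration $k$:}
\begin{enumerate}[leftmargin=*]
\item Each active agent $i$ finds the minimizer
$(\hat\bu_i(k),\hat\bv_i(k))$, over $(\bu_i,\bv_i)\in\mathcal C_i$, of
\begin{equation}
\begin{aligned}
&f_i^{\mathrm p}(\bu_i)+f_i^{\mathrm s}(\bv_i)
+\sum_{j\in\mathcal N_i}\ip{\bl_i^j(k)+\bxi_i^j(k)}{\bv_i^j}\\
&\qquad+\sum_{j\in\mathcal N_i}\|\bv_i^j+\bz_i^j(k)\|^2
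\end{aligned}
\label{eq:local}
\end{equation}
and sets $\bu_i(k+1)=\hat\bu_i(k)$.
\item Both ends of each usable link $\{i,j\}$ perform, in order,
\begin{align*}
\bv_i^j(k+1)&=(1-\eta_{ij})\bv_i^j(k)+\eta_{ij}\hat\bv_i^j(k),\\
\bz_i^j(k+1)&=\bv_j^i(k+1),\\
\bl_i^j(k+1)&=\bl_i^j(k)
 +\eta_{ij}\bigl(\bv_i^j(k+1)+\bz_i^j(k+1)\bigr),\\
\bxi_i^j(k+1)&=\bl_j^i(k+1).
\end{align*}
\item All other variables keep their values.
\end{enumerate}
\smallskip\hrule
\end{alg}
\smallskip

The cost \eqref{eq:local} is strongly convex, so its minimizer over
$\mathcal C_i$ exists and is unique. In the analysis,
$(\hat\bu_i(k),\hat\bv_i(k))$ denotes this minimizer whether or not agent $i$
is active.

\subsection{Convergence statement}
The main result is \cite[Theorem~1]{ano}, with the bound $\frac14$ on the
step sizes replaced by $\frac12$.

\begin{theorem}\label{th:conv}
Suppose that Assumptions \ref{as:cost}--\ref{as:rand} are satisfied and that
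$\eta_{ij}\in(0,\frac12)$ on every link. With probability 1, the iterates of
Algorithm~\ref{alg} have the following properties.
\begin{enumerate}[label=\alph*.]
\item (Feasibility) $\bv_i^j(k)+\bv_j^i(k)\to0$ on every link $\{i,j\}$.
\item (Convergence) The sequence $(\bu(k),\bv(k),\bl(k))$ converges to a
saddle point of $L$. \eod
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Section \ref{sec:conv}.
\end{proof}

The rate in \cite[Theorem~2]{ano} is a mean-square bound on three residuals
of the ergodic averages, and it follows from the same argument. Let
$\bar\bu(k)=\frac1k\sum_{\ell=0}^{k-1}\bu(\ell)$, and define $\bar\bv(k)$ and
$\bar{\hat\bv}(k)$ in the same way.

\begin{theorem}\label{th:rate}
Under the hypotheses of Theorem \ref{th:conv}, for any saddle point
$(\bu^\star,\bv^\star,\bl^\star)$, the expectations of
\[
\|\bar\bu(k)-\bu^\star\|^2,\quad
\|\bar{\hat\bv}(k)-\bar\bv(k)\|^2,\quad
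\|S\bar{\hat\bv}(k)\|^2
\]
are $\mathcal O(1/k)$, and so is that of $\|S\bar\bv(k)\|^2$. \eod
\end{theorem}
\begin{proof}
The proof is given in Section \ref{sec:rate}.
\end{proof}

\section{Convergence and rate analysis}
We first rewrite the algorithm, then estimate the undamped step, and finally
deduce the two theorems. An omitted iteration index is always $k$.

\subsection{Intermediate results}
Let $D$ be the diagonal matrix that multiplies $\bv_i^j$ by $\eta_{ij}$, and
let $M$ be the one that multiplies $\bu_i$ by $m_i$. Write $\br=S\bv$ and
$\hat\br=S\hat\bv$ for the residuals. Define the shifted multiplier $\bn$,
its predictor $\by$, and its corrector $\hat\bn$ by
\begin{equation}
\begin{gathered}
\bn=\bl+(I-D)\br,\\
\by=\bn+D\br,\qquad \hat\bn=\bn+D\hat\br .
\end{gathered}
\label{eq:nu}
\end{equation}
The state is $\bx=(\bu,\bv,\bn)$, and the outcome of the undamped step is
$\hat\bx=(\hat\bu,\hat\bv,\hat\bn)$. A \emph{block} $\bx_b$ of the state is
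any one of the vectors $\bu_i$, $\bv_i^j$, $\bn_i^j$.

\begin{lemma}\label{le:form}
Under Assumptions \ref{as:cost} and \ref{as:sets}, the iterates of
Algorithm~\ref{alg} satisfy
\begin{equation}
\hat\bw=\arg\min_{\bw'\in\mathcal C}\
f(\bw')+\ip{\by}{S\bv'}+\|\bv'-\bv\|^2
\label{eq:prox}
\end{equation}
and, for every block,
\begin{equation}
\bx_b(k+1)=(1-\theta_b)\,\bx_b+\theta_b\,\hat\bx_b ,
\label{eq:relax}
\end{equation}
where $\theta_b\in[0,1]$ equals $\sigma_i$ for the block $\bu_i$,
$\eta_{ij}\chi_{ij}$ for the block $\bv_i^j$, and $\chi_{ij}$ for the block
$\bn_i^j$.
\end{lemma}
\begin{proof}
The variables on a link change only when the link is usable, and the copies
are then refreshed. Hence, $\bz_i^j=\bv_j^i$ and $\bxi_i^j=\bl_j^i$ at every
iteration. Since $\by=\bl+\br$, we have
$(S\by)_i^j=\bl_i^j+\bl_j^i+2(\bv_i^j+\bv_j^i)$. Thus, as functions of $a$,
\begin{multline*}
\ip{\bl_i^j+\bl_j^i}{a}+\|a+\bv_j^i\|^2\\
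=\ip{(S\by)_i^j}{a}+\|a-\bv_i^j\|^2+\text{const}.
\end{multline*}
As $S$ is symmetric, the local costs \eqref{eq:local} add up to the cost in
\eqref{eq:prox} plus a constant. This proves \eqref{eq:prox}.

For $\bu_i$ and $\bv_i^j$, relation \eqref{eq:relax} restates the algorithm.
If $\{i,j\}$ is not usable, then $\bn_i^j$ does not change. If it is usable,
then the multiplier update, followed by the primal updates at both ends,
gives
\begin{align*}
\bn_i^j(k+1)&=\bl_i^j+\br_i^j(k+1)\\
&=\bl_i^j+(1-\eta_{ij})\br_i^j+\eta_{ij}\hat\br_i^j=\hat\bn_i^j ,
\end{align*}
as required.
\end{proof}

Next, we measure the undamped step in the norm given by
\[
\|\bx\|_G^2=\|\bu\|_M^2+2\|\bv\|^2+\|\bn\|_{D^{-1}}^2 .
\]

\begin{lemma}\label{le:step}
Under Assumptions \ref{as:cost} and \ref{as:sets}, every
$\bx^\star=(\bu^\star,\bv^\star,\bl^\star)\in\mathcal X^\star$ satisfies
\begin{equation}
\|\hat\bx-\bx^\star\|_G^2-\|\bx-\bx^\star\|_G^2\le-\Psi,
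\label{eq:step}
\end{equation}
where
\[
\Psi=\|\bu-\bu^\star\|_M^2+\|\hat\bu-\bu^\star\|_M^2
+\|\hat\bv-\bv\|_{2I-4D}^2+\|\br\|_D^2 .
\]
\end{lemma}
\begin{proof}
By (F1), the optimality condition of \eqref{eq:prox} is
\begin{equation}
\begin{aligned}
&\ip{\nabla f(\hat\bw)}{\bw'-\hat\bw}+\ip{\by}{S(\bv'-\hat\bv)}\\
&\qquad+2\ip{\hat\bv-\bv}{\bv'-\hat\bv}\ge0
\quad\text{for all }\bw'\in\mathcal C .
\end{aligned}
\label{eq:vi}
\end{equation}
Add \eqref{eq:vi} at $\bw'=\bw^\star$ to \eqref{eq:kkt} at $\bw'=\hat\bw$. By
Assumption~\ref{as:cost} and $S\bv^\star=0$,
\begin{equation}
\|\hat\bu-\bu^\star\|_M^2+2\ip{\hat\bv-\bv}{\hat\bv-\bv^\star}
+\ip{\by-\bl^\star}{\hat\br}\le0 .
\label{eq:mono}
\end{equation}
Expanding the squares and using \eqref{eq:nu}, we have
\begin{align*}
2\ip{\hat\bv-\bv}{\hat\bv-\bv^\star}
&=\|\hat\bv-\bv^\star\|^2-\|\bv-\bv^\star\|^2\\
&\quad+\|\hat\bv-\bv\|^2,\\
2\ip{\by-\bl^\star}{\hat\br}
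&=\|\hat\bn-\bl^\star\|_{D^{-1}}^2-\|\bn-\bl^\star\|_{D^{-1}}^2\\
&\quad+\|\br\|_D^2-\|\hat\br-\br\|_D^2 .
\end{align*}
Moreover, $\|\hat\br-\br\|_D^2\le4\|\hat\bv-\bv\|_D^2$, because
$\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$ and $\eta_{ij}=\eta_{ji}$. Inserting these
three relations into twice \eqref{eq:mono} gives \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem \ref{th:conv}}\label{sec:conv}
The vectors $\bx(k)$ and $\hat\bx(k)$ are determined by the activations
before iteration $k$. In particular, they take finitely many values, so all
expectations below are finite. By Assumption~\ref{as:rand},
$p_b=\mathbb E_k\,\theta_b$ is a positive constant, namely $\gamma_i$,
$\eta_{ij}\alpha_{ij}$, or $\alpha_{ij}$.

Fix $\bx^\star\in\mathcal X^\star$. By \eqref{eq:relax} and the convexity of
the squared norm,
\begin{equation}
\begin{aligned}
&\mathbb E_k\|\bx_b(k+1)-\bx_b^\star\|^2-\|\bx_b-\bx_b^\star\|^2\\
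&\qquad\le p_b\bigl(\|\hat\bx_b-\bx_b^\star\|^2
-\|\bx_b-\bx_b^\star\|^2\bigr).
\end{aligned}
\label{eq:jensen}
\end{equation}
Let $g_b$ be the weight of block $b$ in $G$, let $W$ be the diagonal matrix
with weights $g_b/p_b$, and put $V(k)=\|\bx(k)-\bx^\star\|_W^2$. Multiply
\eqref{eq:jensen} by $g_b/p_b$, sum over the blocks, and apply
Lemma~\ref{le:step} to get
\begin{equation}
\mathbb E_k V(k+1)\le V(k)-\Psi(k).
\label{eq:drift}
\end{equation}
All weights in $\Psi$ are positive because $\eta_{ij}<\frac12$. By (F3),
$V(k)$ converges with probability 1. Taking expectations in \eqref{eq:drift}
and summing over $k$, we also have
\begin{equation}
\mathbb E\sum_{k=0}^\infty\Psi(k)\le V(0),
\label{eq:sum}
\end{equation}
so the series is finite and $\Psi(k)\to0$ with probability 1.

Let $\mathcal Q$ be a countable dense subset of $\mathcal X^\star$. With
probability 1, both conclusions hold for all $\bx^\star\in\mathcal Q$ at
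once. Fix such an outcome. From $\Psi(k)\to0$, we get $\br(k)\to0$, which is
part~a, and also $\hat\bw(k)-\bw(k)\to0$.

Since $V(k)$ converges, $\bx(k)$ is bounded, and a subsequence tends to some
$\bx^{\mathrm a}=(\bw^{\mathrm a},\bl^{\mathrm a})$ with
$S\bv^{\mathrm a}=0$. Along this subsequence,
$\hat\bw(k)\to\bw^{\mathrm a}$, so $\bw^{\mathrm a}\in\mathcal C$, and
$\by(k)\to\bl^{\mathrm a}$ by \eqref{eq:nu}. As $\nabla f$ is continuous,
\eqref{eq:vi} becomes, in the limit, condition \eqref{eq:kkt} for
$\bx^{\mathrm a}$. Hence, $\bx^{\mathrm a}\in\mathcal X^\star$.

For each $\bx^\star\in\mathcal Q$, the sequence $\|\bx(k)-\bx^\star\|_W$
converges, and the subsequence shows that its limit is
$\|\bx^{\mathrm a}-\bx^\star\|_W$. By the triangle inequality,
\[
\limsup_{k\to\infty}\|\bx(k)-\bx^{\mathrm a}\|_W
\le2\|\bx^{\mathrm a}-\bx^\star\|_W .
\]
The right-hand side can be made arbitrarily small, since $\mathcal Q$ is
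dense in $\mathcal X^\star$. Thus, $\bx(k)\to\bx^{\mathrm a}$. Finally,
$\bl(k)=\bn(k)-(I-D)\br(k)\to\bl^{\mathrm a}$, which proves part~b. \eod

\subsection{Proof of Theorem \ref{th:rate}}\label{sec:rate}
Drop the term $\|\hat\bu-\bu^\star\|_M^2$ from $\Psi$. What remains is a
convex function of $(\bu,\bv,\hat\bv)$, so Jensen's inequality and
\eqref{eq:sum} give
\begin{multline*}
\mathbb E\Bigl(\|\bar\bu(k)-\bu^\star\|_M^2
+\|\bar{\hat\bv}(k)-\bar\bv(k)\|_{2I-4D}^2\\
+\|S\bar\bv(k)\|_D^2\Bigr)\le\frac{V(0)}{k}.
\end{multline*}
This bounds three of the four quantities. The remaining one follows from
$\|S\bar{\hat\bv}\|^2\le2\|S\bar\bv\|^2+8\|\bar{\hat\bv}-\bar\bv\|^2$. \eod

\begin{remark}
For the block $\bv_i^j$, the right-hand side of \eqref{eq:jensen} exceeds the
left-hand side by exactly
$p_b(1-\eta_{ij})\|\hat\bv_i^j-\bv_i^j\|^2$. If this term is kept, then
\eqref{eq:drift} holds with the weight $2I-4D$ in $\Psi$ replaced by $4I-6D$.
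The same proofs then give both theorems for all $\eta_{ij}\in(0,\frac23)$.
\eod
\end{remark}

\section{Conclusion and Future Work}
The method of \cite{ano} is a random blockwise relaxation of a
predictor-corrector proximal step. Its almost sure convergence and its
ergodic rate follow from the distance estimate for that step and the
convexity of the squared norm. The proof uses the fact that both ends of a
usable link update together, so that the stored copies are always exact. It
would be of interest to find a similar description when messages are delayed
or lost in one direction only.

\end{document}
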